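# The Dimension Limit of the Pseudolikelihood Information Criterion

Claude

*Autonomous unpublished manuscript*

**Summary.** The pseudolikelihood information criterion for data integration penalizes a model by the trace of a sandwich matrix, which in practice is estimated. With the population trace, it is known to be selection consistent when $s^4\log p=o(n)$, where $p$ is the number of predictors and $s$ is the largest model size. We determine how far this condition can be relaxed for generalized linear models with normal or bounded responses and arbitrary dependence between experiments. If the true model has size $q$, then $s\log p=o(n)$ and $q^2\log p=o(n)$ suffice for the criterion with the estimated trace, and the second condition cannot be weakened. Beyond it, adding an irrelevant predictor can lower the estimated trace, so that the true model loses for every positive penalty, however strong the signals. We find the exact constant at which this happens. If sparse eigenvalues are bounded above and $\log p=o(n^{1/4})$, the limit is $q^2=o(n)$. With the population trace, the signal needed in the worst case has exact order $(n^{-1}\log p)^{1/2}+qn^{-1}\log p$, whereas counting parameters needs only the first term.

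## 1. INTRODUCTION

Two situations motivate this paper.

*Example 1.* A continuous trait and a binary disease status are recorded on subjects from two batches. Many genes affect the trait, and these genes vary more in one batch than in the other. The remaining genes affect neither response, but they carry a batch effect. Can an information criterion that pools the two responses discard them?

*Example 2.* In the same study, one predictor has only a weak effect on the disease. How strong must this effect be for the criterion to retain it, and does the answer depend on how many other predictors are informative?

For such problems, Gao & Carroll (2017) add up the marginal loglikelihoods and penalize a model by a multiple of its effective degrees of freedom, $\mathrm{tr}(H^{-1}V)$. Their Theorem 3 gives selection consistency with an unbounded true model, provided that $s^4\log p=o(n)$. The theorem concerns the population trace, while their numerical work estimates the trace from each fitted model. We ask how large the true model can be under either version.

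The trace goes back to Takeuchi (1976), and was brought to composite likelihood by Varin & Vidoni (2005) and Gao & Song (2010). In fixed dimension, consistency rests on the fact that the trace increases along nested models (Ng & Joe, 2014). The variability of sandwich estimators was studied by Kauermann & Carroll (2001), and Presnell & Boos (2004) used the estimated trace as a test of misspecification.

In growing dimension, the results that we know of give sufficient conditions. Demirkaya et al. (2022) estimate the trace consistently in misspecified generalized linear models of size $O(n^a)$ with $a<1/4$; their criterion does not multiply the trace by $\log p$. Wu et al. (2023) treat generalized estimating equations of divergent size. For a single likelihood, Chen & Chen (2008, 2012) count parameters, and Lee et al. (2025) weaken $s^4\log p=o(n)$ to $q^3\log p=o(n)$ for Bayesian selection.

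We give matching sufficient conditions and counterexamples. The main tool is an expansion of the increments of the estimated trace, uniform over all over-fitting models. It shows that the trace ceases to increase along nested models at an explicit threshold, even though every marginal model is correct. No choice of tuning parameter repairs this. In Example 1, the continuous response alone can give consistent selection while the two responses together do not.

## 2. PSEUDOLIKELIHOOD FORMULATION AND MODEL COMPLEXITY

There are $K$ experiments and $n$ independent subjects. The responses $Y_{1i},\ldots,Y_{Ki}$ of subject $i$ may be dependent in any way. Marginally, $Y_{ki}$ has density $\exp\{y\eta-b_k(\eta)\}$ with respect to a fixed measure, where $\eta=x_{ki}^{\rm T}\theta_k$ and $x_{ki}\in\mathbb R^p$ is nonrandom. Each experiment is either *normal*, with known variance, or *bounded*, meaning that the response has bounded support, as in logistic regression. The pseudo-loglikelihood is $\ell_I(\theta)=\sum_kw_k\ell_k(\theta_k)$, where $\ell_k$ is the loglikelihood of experiment $k$. The number $K$ and the weights $w_k>0$ are fixed.

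Let $\theta^*$ be the true parameter, let $\theta^{*(j)}=(\theta^*_{1j},\ldots,\theta^*_{Kj})$, and put
$$T=\{j:\theta^{*(j)}\ne0\},\quad q=|T|,\quad \beta=\min_{j\in T}\|\theta^{*(j)}\|,\quad W=\sum_kw_k,\quad L=\log p .$$
Predictors outside $T$ are called null. The competing models are the sets $S$ with $|S|\le s$, and $\mathcal S_+$ consists of those that strictly contain $T$. We write $m=|S\setminus T|$.

The criterion is
$$\mathrm{IC}(S)=-2\ell_I(\hat\theta_S)+\gamma_nd_S ,$$
where $\hat\theta_S$ maximizes $\ell_I$ under model $S$. It is consistent if $T$ is its unique minimizer with high probability, that is, with probability tending to one. We compare three choices of $d_S$:
$$d_S^*=\mathrm{tr}(H_S^{-1}V_S),\qquad \hat d_S=\mathrm{tr}(\hat H_S^{-1}\hat V_S),\qquad d^0_S=W|S| .$$
Here $H_S$ and $V_S$ are the negative Hessian and the covariance of the score at the maximizer $\theta_S^*$ of $E(\ell_I)$ under $S$. Their estimates are the negative Hessian and the sum of outer products of the subjects' scores, both at $\hat\theta_S$. The Hessian is block diagonal, so each trace is the weighted sum of the traces of the separate experiments. In particular, $d_S^*=d_S^0$ whenever $S\supseteq T$.

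Regularity Conditions 1–3 in Appendix 1 require bounded covariates and nondegenerate curvature. Condition 4, an upper bound on sparse eigenvalues, is used only where stated. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 1.** The dimensions satisfy $p\ge n$, $s\ge2q\ge2$, $sL=o(n)$, $q^2=o(nL)$ and $q^3L^2=o(n^2)$.

The last two requirements follow from the others when $q^2L=O(n)$. They also allow $q^2/n\to\infty$ when $L=o(n^{1/4})$. Thus both thresholds found below lie inside the range of Assumption 1.

## 3. THE ESTIMATED DEGREES OF FREEDOM

Let $v_{ki}=\mathrm{var}(Y_{ki})$, and let $\epsilon_{ki}=v_{ki}^{-1/2}\{Y_{ki}-E(Y_{ki})\}$, with skewness $\kappa_{ki}=E(\epsilon_{ki}^3)$. Let $Z_k$ be the matrix with rows $v_{ki}^{1/2}x_{ki}^{\rm T}$, and let $P_{kS}$ be the projection on to its columns in $S$. The diagonal of $P_{kT}$ is the vector $h_k$ of leverages in the true model. With $\circ$ denoting the entrywise product, define
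$$Q_{kS}=P_{kS}-P_{kT},\qquad g_k=(I-P_{kT})(h_k\circ\kappa_k).$$
The vector $g_k$ does not involve the null predictors, and it vanishes in a normal experiment.

**Theorem 1.** *Under Conditions 1–3 and Assumption 1, uniformly over $S\supset T$ with $1\le m\le s$,*
$$\hat d_S-\hat d_T=Wm-\sum_kw_kg_k^{\rm T}Q_{kS}\epsilon_k+\frac12\sum_kw_k\|Q_{kS}g_k\|^2+o_p(m).$$

The first term is the population increment. The second arises because a new predictor moves the fitted variances, and so changes the contributions of all $q$ predictors already present. The third comes from the bias of the profile score. The product of leverage and skewness is familiar from such bias calculations (McCullagh & Tibshirani, 1990; Firth, 1993).

Two quantities measure the second term:
$$\Gamma_n=E\Big(\max_{S\in\mathcal S_+}\frac1m\sum_kw_kg_k^{\rm T}Q_{kS}\epsilon_k\Big),\qquad
\sigma_n^2=\max_{\|a_k\|=\|g_k\|}\mathrm{var}\Big(\sum_kw_ka_k^{\rm T}\epsilon_k\Big). \tag{1}$$
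The first depends on the whole design, and the second only on the true model. Averaging over $a_k=\pm g_k$, using the Cauchy–Schwarz inequality, and noting that $h_{ki}\le Cq/n$, we obtain
$$\sum_kw_k^2\|g_k\|^2\le\sigma_n^2\le K\sum_kw_k^2\|g_k\|^2\le Cq^2/n. \tag{2}$$

## 4. LIMITS OF THE PSEUDOLIKELIHOOD INFORMATION CRITERION

Say that $T$ is *dominated* if $\hat d_S<\hat d_T$ for some $S\in\mathcal S_+$. Such a model fits at least as well as $T$ and appears less complex. It therefore beats $T$ for every $\gamma_n>0$, including values chosen from the data.

Say that a criterion *can be tuned* if, for every sufficiently large constant $\gamma$, it is consistent with $\gamma_n=\gamma L$ provided that
$$\beta\ge C_\gamma\{(L/n)^{1/2}+qL/n\}. \tag{3}$$
Here $C_\gamma$ depends only on $\gamma$ and on the constants in the hypotheses. When $q^2L=O(n)$, the right side of (3) has the usual order $(L/n)^{1/2}$.

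**Theorem 2.** *Suppose that Conditions 1–3 and Assumption 1 hold, and that $\sigma_n\to0$.*

*(a) If $\limsup\Gamma_n<W$, the criterion based on $\hat d_S$ can be tuned.*

*(b) If $\liminf\Gamma_n>W$, then $T$ is dominated with high probability.*

Theorem 2 locates the transition for each design. We next fix the true model and find the least favourable null predictors.

**Theorem 3.** *Suppose that Conditions 1–3 and Assumption 1 hold.*

*(a) If $\limsup\sigma_n^2L<2W^2$, the criterion based on $\hat d_S$ can be tuned.*

*(b) If Condition 4 also holds, it is enough that $\sigma_n\to0$.*

For the converse, call a vector $a\in\mathbb R^n$ flat if $\|a\|_\infty\le Cn^{-1/2}\|a\|$. Write $X_{kS}$ for the design matrix of model $S$ in experiment $k$.

**Assumption 2.** For all $k$ and $u$, $\|X_{kT}u\|_1\ge cn\|u\|$ and $\|X_{kT}u\|^2\le Cn\|u\|^2$. The vectors $g_k$ are flat. The maximum defining $\sigma_n^2$ is attained, up to a factor $1+o(1)$, by flat vectors.

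Flatness allows the counterexample to have bounded covariates. The last requirement is automatic when only one experiment is non-normal. It is also automatic when all subjects have the same correlation matrix. The variance in (1) then depends only on the Gram matrix of the $a_k$, which can be realized by vectors constant on $K$ nearly equal blocks.

**Theorem 4.** *Let the true covariates, their coefficients and the joint law of the responses be given, subject to Condition 1 and Assumptions 1–2.*

*(a) If $\liminf\sigma_n^2L>2W^2$, there are null covariates for which Conditions 1–3 hold and $T$ is dominated with high probability.*

*(b) If $\liminf\sigma_n>0$, there are null covariates for which Conditions 1–4 hold and $T$ is dominated with probability bounded away from zero. This probability tends to one if $\sigma_n\to\infty$.*

*In both cases the dominating model adds a single predictor to $T$.*

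Thus the constant $2W^2$ is exact. In terms of dimensions alone, the result is as follows. For the constructions we take $n$ to be a multiple of eight.

**Corollary 1.** *Let $p\ge n$, $s\ge2q\ge2$ and $sL=o(n)$.*

*(a) If $q^2L=o(n)$, the criterion based on $\hat d_S$ can be tuned under Conditions 1–3. If $\liminf q^2L/n>0$, there is a problem with one normal and one binary experiment, satisfying Conditions 1–3 with $\beta\ge1$, in which $T$ is dominated with high probability.*

*(b) If $L=o(n^{1/4})$ and Condition 4 is added, both statements hold with $q^2$ in place of $q^2L$. The probability of domination is now bounded away from zero, and tends to one if $q^2/n\to\infty$.*

The population trace increases along over-fitting models. It meets an obstacle at the same dimension, however, because omitting one weak predictor can reduce it by much more than $W$.

**Theorem 5.** *Suppose that Assumption 1 holds.*

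*(a) Under Conditions 1–3, the criteria based on $d_S^*$ and $d_S^0$ can be tuned. For $d_S^0$, the term $qL/n$ may be deleted from (3).*

*(b) If $q\ge3$ and $c_0>0$ is a sufficiently small constant, there is a problem satisfying Conditions 1–4, with $\beta=c_0\{(L/n)^{1/2}+qL/n\}$, in which with high probability no $\gamma_n\ge0$ makes $T$ a minimizer of the criterion based on $d_S^*$.*

Once $q^2L/n\to\infty$, even the exact effective degrees of freedom can require signals larger, by an unbounded factor, than those required by counting parameters.

These results do not conflict with Theorem 3 of Gao & Carroll (2017), which covers more general likelihoods in a smaller range of dimensions. Like that theorem, they concern minimization over all models of size at most $s$, rather than along a penalized solution path. We have not optimized the constant $\gamma$.

## 5. EXAMPLES WITH CONTINUOUS AND BINARY RESPONSES

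### 5.1. A batch effect in the null predictors

Take $K=2$, $w_1=w_2=1$ and $q\to\infty$, under Assumption 1. Both experiments use
$$X_T=\begin{pmatrix}1&\Xi\\1&-\Xi\\1&0\end{pmatrix},$$
whose blocks have $n/4$, $n/4$ and $n/2$ rows. The first two blocks form the first batch. The matrix $\Xi$ has $q-1$ columns of signs. We choose it so that $(1,\Xi)$ is regular in the sense of Lemma A5 and $\|4n^{-1}\Xi^{\rm T}\Xi-I\|\to0$. Independent random signs have both properties with high probability.

The first response is normal with unit variance, and all $q$ of its coefficients equal one. The second is binary with constant success probability $\pi<1/2$, so its skewness is $\kappa=(1-2\pi)/\{\pi(1-\pi)\}^{1/2}$. The dependence between the responses is arbitrary.

The leverages are $1/n+2(q-1)\{1+o(1)\}/n$ in the first batch and $1/n$ in the second. They agree on corresponding rows of the first two blocks, so the leverage vector is orthogonal to the last $q-1$ columns. Hence $g_{2i}=\kappa(h_{2i}-q/n)=\pm\kappa q\{1+o(1)\}/n$, with sign given by the batch. Assumption 2 holds, and $\sigma_n^2\sim\kappa^2q^2/n$. By Theorems 3 and 4, the transition occurs at
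$$\frac{q^2\log p}{n}=\frac{8\pi(1-\pi)}{(1-2\pi)^2}.$$

Above this value, the null covariates from the proof of Theorem 4 can be taken proportional to independent signs plus a batch shift $\pm t\{1+o(1)\}$, with $t\le1$. They may also be used in the normal experiment, because $g_1=0$. This is Example 1. The normal experiment alone has $\sigma_n=0$, and its criterion can be tuned. After the correctly specified binary experiment is added, every penalty fails.

### 5.2. One weak predictor

Now let $q\ge3$ and $\pi=1/5$. Replace the second column of $X_T$ by the indicator $x_{i2}$ that equals $1$ in the first batch and $-1$ in the second. Give this column coefficient zero in the normal experiment, and let the binary response have linear predictor $\mathrm{logit}(\pi)-\beta x_{i2}$. For the null covariates take a realization of independent signs. By Lemma A5, it can be chosen so that Conditions 1–4 hold. This is Example 2, and it is the problem used in Theorem 5(b).

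## APPENDIX 1

### Regularity conditions

The conditions apply to each experiment, and we omit the index $k$. Throughout the appendices, $U$ is any set containing $T$ with $m=|U\setminus T|\le s$, and $\eta_i=x_i^{\rm T}\theta^*$.

*Condition 1.* For all $i$ and $j$, $|x_{ij}|\le C$ and $v_i\ge c$.

*Condition 2.* For all $u$, $\|X_Uu\|^2\ge cn\|u\|^2$ and $\|X_Tu\|^2\le Cn\|u\|^2$.

*Condition 3.* For all $u$, and all $u'$ with $\|X_Uu'\|^2\le cn$,
$$\sum_ib''(\eta_i+x_{iU}^{\rm T}u')(x_{iU}^{\rm T}u)^2\ge c\|X_Uu\|^2 .$$

*Condition 4.* For all $u$, $\|X_Uu\|^2\le Cn\|u\|^2$.

Together, Conditions 2–4 correspond to the eigenvalue bounds in Assumption 3 of Gao & Carroll (2017), imposed on models containing $T$. Omitting Condition 4 allows the null covariates to share a common factor.

## APPENDIX 2

### Proofs of the theorems

The proofs use Lemmas A1–A5 of Appendix 3. We first fix notation for one experiment. Write $P=P_T$, $Q=P_U-P$ and $f=h\circ\kappa$, and let $z_j$ be the $j$th column of $Z$. Put $\delta=Z(\theta-\theta^*)$ and
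$$\psi_i(t)=v_i^{-1/2}\{b'(\eta_i+v_i^{-1/2}t)-b'(\eta_i)\}.$$
Then $\psi_i(0)=0$, $\psi_i'(0)=1$ and $\psi_i''(0)=\kappa_i$, and the first three derivatives of $\psi_i$ are uniformly bounded.

Up to a constant, the loglikelihood is $\ell(\delta)=\epsilon^{\rm T}\delta-\Psi(\delta)$, where $\Psi(\delta)=\sum_i\int_0^{\delta_i}\psi_i$. Its gradient is $r(\delta)=\epsilon-\psi(\delta)$, and its negative Hessian is $\Lambda(\delta)=\mathrm{diag}\{\psi_i'(\delta_i)\}$. In a normal experiment $\Lambda=I$. In a bounded experiment $|r_i|\le C$.

Conditions 1–2 give
$$\|P_Ux\|^2\le\frac Cn\|Z_U^{\rm T}x\|^2,\qquad (P_U)_{ii}\le\frac{C|U|}n,\qquad \|P_Ux\|_\infty^2\le\frac{C|U|}n\|P_Ux\|^2. \tag{A1}$$
Condition 3 gives $P_U\Lambda(\delta)P_U\ge cP_U$ on a ball $\mathcal B_U=\{\delta=P_U\delta:\|\delta\|^2\le cn\}$. For $S\subseteq U$ define
$$G_S(\delta)=Z_S\{Z_S^{\rm T}\Lambda(\delta)Z_S\}^{-1}Z_S^{\rm T},\qquad F_S(\delta)=\sum_iG_S(\delta)_{ii}\,r_i(\delta)^2 .$$
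On $\mathcal B_U$ we have $0\le G_S\le G_U\le CP_U$. Apart from its weight, the experiment contributes $F_S(\hat\delta_S)$ to $\hat d_S$ and $\mathrm{tr}\,G_S(\delta_S^*)$ to $d_S^*$. Finally, let $\tilde\delta=P\epsilon$ and $\rho_n=q^{3/2}L/n$, so that $\rho_n\to0$.

***Proof of Theorem 1.*** It suffices to treat one experiment. Let $\Delta=\hat\delta_U-\hat\delta_T$. All bounds below hold with high probability, uniformly in $U$. By Lemma A1,
$$\|\hat\delta_T\|_\infty^2\le CqL/n,\qquad\|\Delta\|^2\le CmL .$$

*Step 1: enlarging the model at fixed fitted values.* By (A1),
$$\sum_iQ_{ii}\hat\delta_{Ui}^2\le2m\|\hat\delta_T\|_\infty^2+C(s/n)\|\Delta\|^2\le CmsL/n=o(m).$$
Since $|r_i(\delta)-\epsilon_i|\le C|\delta_i|$, Lemma A2 and the triangle inequality give $\sum_iQ_{ii}r_i(\hat\delta_U)^2=m+o_p(m)$. Lemma A3(iii) then yields
$$F_U(\hat\delta_U)-F_T(\hat\delta_U)=m+o_p(m). \tag{A2}$$

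*Step 2: moving the fitted values.* By the gradient formula in Lemma A3,
$$\partial_iF_T(0)=-f_i-2h_i\epsilon_i-\kappa_i\sum_jP_{ij}^2(\epsilon_j^2-1).$$
The last terms form a vector with expected squared norm at most $C\sum_{i,j}P_{ij}^4\le Cq^3/n^2$. Its inner product with $\Delta$ is therefore $O_p(\rho_nm)$.

Sub-Gaussian tail bounds for the $p$ variables $z_j^{\rm T}(h\circ\epsilon)$, with (A1), give $\|P_U(h\circ\epsilon)\|\le C(q/n)(|U|L)^{1/2}$. By Lemma A3(ii), the same bound holds for $\|\nabla F_T(\delta)-\nabla F_T(0)\|$ on the segment from $\hat\delta_T$ to $\hat\delta_U$. Because $|U|\le2qm$, this bound times $\|\Delta\|$ is at most $C\rho_nm$. Integration along the segment gives
$$F_T(\hat\delta_U)-F_T(\hat\delta_T)=-f^{\rm T}\Delta+o_p(m). \tag{A3}$$

*Step 3: linearizing $\Delta$.* Write $\psi(\hat\delta_U)-\psi(\hat\delta_T)=\Delta+\omega$. The two score equations imply that $\Delta=Qr(\hat\delta_T)-P_U\omega$, and
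$$|\omega_i|\le C\min(1,|\hat\delta_{Ti}|+|\Delta_i|)\,|\Delta_i| .$$
Also $\|f\|\le Cqn^{-1/2}$. If $m\le q$, then (A1) gives $\|\omega\|\le C(q/n)^{1/2}mL$, so $\|f\|\|\omega\|\le C\rho_nm$. If $m>q$, then $\|f\|\|\omega\|\le Cq(mL/n)^{1/2}\le Cm(qL/n)^{1/2}$. As $Qf=Qg$, in both cases
$$f^{\rm T}\Delta=g^{\rm T}Q\epsilon-g^{\rm T}Q\psi(\hat\delta_T)+o_p(m). \tag{A4}$$

*Step 4: the bias of the score.* Write $\psi(\hat\delta_T)=\hat\delta_T+\frac12\kappa\circ\tilde\delta\circ\tilde\delta+\omega'$. Taylor's theorem and Lemma A1 give
$$\|\omega'\|\le C(qL/n)^{1/2}\big(\|\hat\delta_T-\tilde\delta\|+\|\tilde\delta\circ\tilde\delta\|\big)=O_p(q^{3/2}L^{1/2}/n).$$
Hence $\|g\|\|\omega'\|=O_p\{\rho_nq(nL)^{-1/2}\}=o_p(1)$. Moreover, $Q\hat\delta_T=0$.

The remaining term is $\frac12\epsilon^{\rm T}M\epsilon$, where $M=P\,\mathrm{diag}(\kappa\circ Qg)P$. Here $\mathrm{tr}\,M=f^{\rm T}Qg=\|Qg\|^2$ and $\|M\|_F\le Cq^{3/2}/n$. For independent standardized sub-Gaussian coordinates, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
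$$\mathrm{pr}(|\epsilon^{\rm T}M\epsilon-\mathrm{tr}\,M|>C\|M\|_Fx)\le2e^{-x}\qquad(x\ge1).$$
Take $x=2mL$ and sum over the at most $p^m$ models of each size. This shows that $g^{\rm T}Q\psi(\hat\delta_T)=\frac12\|Qg\|^2+o_p(m)$. Combining this with (A2)–(A4) completes the proof. ∎

***Proof of Theorem 2.*** Let $M$ be the maximum whose mean is $\Gamma_n$, attained at $\hat S$. Let $M^{(i)}$ be its value after subject $i$ is resampled. Only bounded experiments contribute, so $(M-M^{(i)})_+\le C\sum_k|(Q_{k\hat S}g_k)_i|$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
$$\mathrm{var}(M)\le\sum_iE(M-M^{(i)})_+^2\le C\sigma_n^2\to0 .$$
By Theorem 1, $\min_{S\in\mathcal S_+}(\hat d_S-\hat d_T)/m=W-\Gamma_n+o_p(1)$. This proves (b).

For (a), a set $U$ with $|U|>s$ has $m>q$. Lemma A1 then gives $|g^{\rm T}Q\epsilon|\le Cq(mL/n)^{1/2}=o(m)$. Thus, for $d=\hat d$ and some $c_2>0$, with high probability
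$$d_U-d_T\ge c_2m\quad\text{for all }U. \tag{A5}$$
By Lemma A1, $\mathrm{IC}(U)-\mathrm{IC}(T)\ge(c_2\gamma_n-CL)m$. This excludes over-fitting models when $\gamma$ is large.

Now let $S\not\supseteq T$, and take $U$, $l$, $\vartheta$ and $D$ as in Lemma A4. Then
$$\mathrm{IC}(S)-\mathrm{IC}(T)\ge D-\gamma_n(d_U-d_S)+(c_2\gamma_n-CL)m .$$
If $D>c_1n$, this is positive, because $d_S\ge0$ and $\gamma_nd_U\le C\gamma_ns=o(n)$ by Lemma A3(i).

Otherwise Lemma A4 applies. For any fixed $\varepsilon>0$,
$$\gamma_n(q+m)n^{-1/2}x\le\varepsilon x^2+\varepsilon^{-1}\gamma_n^2(q^2+m^2)/n .$$
Use this with $x=D^{1/2}$, and note that $\gamma_n^2m^2/n=o(\gamma_nm)$ and $\vartheta^2\ge l\beta^2$. We obtain
$$\mathrm{IC}(S)-\mathrm{IC}(T)\ge(cn\beta^2-C\gamma_n)l-C\gamma_n^2q^2/n+(c_2\gamma_n/2-CL)m . \tag{A6}$$
Since $l\ge1$, this is positive under (3). ∎

***Proof of Theorem 3.*** In both parts $\sigma_n\to0$, so it suffices to show that $\limsup\Gamma_n<W$.

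(a) Choose $\alpha$ with $\limsup\sigma_n(L/2)^{1/2}<\alpha<W$. Put
$$u_k=Q_{kS}g_k-g_k/2,\qquad A_S=\sum_kw_ku_k^{\rm T}\epsilon_k .$$
The matrix $2Q_{kS}-I$ is orthogonal, so $\|u_k\|=\|g_k\|/2$ and $\mathrm{var}(A_S)\le\sigma_n^2/4$. By (A1),
$$\|u_k\|_\infty\le C\sigma_n(s/n)^{1/2}+Cq^{3/2}/n=o(1/L).$$
Hence $A_S$ is a sum of independent centred terms that are uniformly $o(1/L)$. With $\lambda=2L/\alpha$, it follows that
$$\log E(e^{\lambda A_S})\le\{1+o(1)\}\lambda^2\sigma_n^2/8\le L$$
for large $n$. Therefore
$$E\max_S(A_S-\alpha m)_+\le\lambda^{-1}\sum_{m\ge1}p^m\,p\,p^{-2m}\to0 .$$
Since $E|\sum_kw_kg_k^{\rm T}\epsilon_k|\le\sigma_n$, we conclude that $\Gamma_n\le\alpha+\sigma_n/2+o(1)$.

(b) Treat one experiment. We encode models by ranks, in the spirit of Kleitman & Winston (1982), and then apply chaining.

Fix an integer $N\le s$ and a model $S\in\mathcal S_+$. Start from $B=T$. Put $e=(I-P_B)g$ and rank the null predictors by decreasing $|z_j^{\rm T}e|$, breaking ties by index. If any of the first $N$ lies in $S\setminus B$, add the first such predictor to $B$ and repeat. Otherwise stop.

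The final set $B_N$ is determined by a list of at most $m$ ranks. For given $m$, it therefore takes at most $(N+1)^m$ values. When the procedure stops, Condition 4 applied to the first $N$ predictors shows that $(z_j^{\rm T}e)^2\le Cn\|g\|^2/N$ for all $j\in S\setminus B_N$. Since $z_j^{\rm T}e=0$ for $j\in B_N$, (A1) gives
$$\|(Q_S-Q_{B_N})g\|^2=\|P_Se\|^2\le Cm\|g\|^2/N .$$

Take $N=4^\nu$ for $\nu=0,\ldots,\lfloor\log_4s\rfloor$, and write $Q_Sg$ as a telescoping sum of the vectors $Q_{B_N}g$ plus a remainder. The $\nu$th increment $a$ has norm at most $Cm^{1/2}2^{-\nu}\|g\|$ and takes at most $e^{Cm(\nu+1)}$ values. For each of these values,
$$\mathrm{pr}(|a^{\rm T}\epsilon|>xm2^{-\nu}\|g\|)\le2e^{-cmx^2}.$$
Sum over the values and over $m$, and integrate in $x$. The expected maximum of $|a^{\rm T}\epsilon|/m$ is at most $C2^{-\nu}(\nu+1)^{1/2}\|g\|$.

The remainder has norm at most $C(m/s)^{1/2}\|g\|$ and takes at most $p^m$ values. By the same argument it contributes at most $C\|g\|(L/s)^{1/2}\le C(qL/n)^{1/2}$. Summing over $\nu$ and $k$ gives $\Gamma_n\le C\sigma_n+o(1)\to0$. ∎

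***Proof of Theorem 4.*** Let $a_k$ be the flat vectors of Assumption 2. Put $\bar g_k=n^{1/2}g_k/\|g_k\|$ and $\bar a_k=n^{1/2}a_k/\|g_k\|$. If $g_k=0$, put $\bar g_k=0$ and $\bar a_k=1$. Let $\xi_j$ be independent vectors of random signs, independent of the responses. Define the null columns of $Z_k$ by
$$z_{kj}=t_j\bar g_k+\bar a_k\circ\xi_j,\qquad0\le t_j\le1 .$$
These columns are bounded, so Condition 1 holds.

By Lemma A5(i)–(ii), the matrix formed by $Z_{kT}$, by $\bar g_k$ if it is nonzero, and by all the $\bar a_k\circ\xi_j$ is regular with high probability. The vector $Z_{kU}u$ is a combination of its columns with coefficients $(u_T,\sum_jt_ju_j,u_{U\setminus T})$. This gives Condition 2, and Condition 3 follows from Lemma A5(iii). Condition 4 also holds if $\sum_jt_j^2\le2$. We may thus apply Theorem 1 conditionally on the signs.

Suppose that $t_j=t$, where $t(n/L)^{1/2}\to\infty$. By Hoeffding's inequality and (A1), with high probability, for all $j$,
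$$|\bar g_k^{\rm T}(\bar a_k\circ\xi_j)|\le C(nL)^{1/2},\qquad\|P_{kT}(\bar a_k\circ\xi_j)\|^2\le CqL .$$
When $g_k\ne0$, it follows that $\|(I-P_{kT})z_{kj}\|^2\sim n(1+t^2)$ and $\bar g_k^{\rm T}z_{kj}\sim nt$. Hence, uniformly in $j$,
$$Q_{k,T\cup\{j\}}g_k=\{1+o_p(1)\}\frac t{1+t^2}\big\{tg_k+(I-P_{kT})(a_k\circ\xi_j)\big\}, \tag{A7}$$
where the first factor is a scalar.

Define
$$e=\sum_kw_ka_k\circ(I-P_{kT})\epsilon_k,\qquad\zeta_j=e^{\rm T}\xi_j/\sigma_n .$$
Only bounded experiments contribute, and $\|P_{kT}\epsilon_k\|_\infty=o_p(1)$. Thus $\|e\|_\infty\le C\sigma_nn^{-1/2}$ with high probability. The sum $\sum_i(\sum_kw_ka_{ki}\epsilon_{ki})^2$ has mean $\sigma_n^2\{1+o(1)\}$ and variance at most $C\sigma_n^4/n$, so $\|e\|/\sigma_n\to1$ in probability. Given the responses, the $\zeta_j$ are therefore independent and asymptotically standard normal.

(a) Take $t_j=t=\min\{1,2W/(\sigma_nL^{1/2})\}$ for all $j$. By (2) and $qL=o(n)$, we have $t(n/L)^{1/2}\to\infty$. Also $t\sigma_n\to0$, and Hoeffding's inequality gives $t\max_j|(a_k\circ\xi_j)^{\rm T}(I-P_{kT})\epsilon_k|=O_p(1)$. Theorem 1 and (A7) yield, uniformly in $j$,
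$$\hat d_{T\cup\{j\}}-\hat d_T=W-\frac{t\sigma_n}{1+t^2}\zeta_j+o_p(1).$$

We use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). A sum of independent centred variables, each bounded by $\tau$ and with total variance one, exceeds $x$ with probability at least $\exp[-\{1+o(1)\}x^2/2]$ when $x\to\infty$ and $\tau x\to0$. Apply this conditionally on the responses, with $\tau=Cn^{-1/2}$ and $x^2=2(1-\varepsilon)L$ for arbitrary fixed $\varepsilon\in(0,1)$. There are $p-q$ independent trials, so $\max_j\zeta_j\ge\{1-o_p(1)\}(2L)^{1/2}$. Consequently
$$\min_j\hat d_{T\cup\{j\}}-\hat d_T\le W-\min\{\sigma_n(L/2)^{1/2},\,2^{1/2}W\}+o_p(1),$$
which is negative with high probability.

(b) Take $t_j=t=\min(1,1/\sigma_n)$ for $N=\lceil\sigma_n^2\rceil$ null predictors, and $t_j=0$ for the rest. Then $\sum_jt_j^2\le2$ and $t(n/L)^{1/2}\to\infty$. For any fixed number of the $N$ predictors, Theorem 1 and (A7) give
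$$\hat d_{T\cup\{j\}}-\hat d_T=B_n-\frac{t\sigma_n}{1+t^2}\zeta_j+o_p(1),\qquad
B_n=W+\frac{t^2}{1+t^2}\sum_kw_k\Big(\frac{\|g_k\|^2}2-g_k^{\rm T}\epsilon_k\Big).$$
Here $B_n=O_p(1)$ depends only on the responses, and the coefficient of $\zeta_j$ is bounded away from zero. On the event $B_n\le C$, each predictor thus has conditional probability bounded away from zero of making the first two terms sum to less than $-1$. These events are conditionally independent. One predictor proves the first claim. If $\sigma_n\to\infty$, then $N\to\infty$, and arbitrarily many predictors may be used. This proves the second.

In both parts, averaging over the signs gives a fixed realization that satisfies the regularity conditions and attains the stated probability up to $o(1)$. ∎

***Proof of Corollary 1.*** Sufficiency follows from (2) and Theorem 3, since Assumption 1 holds in both cases.

For the counterexamples, choose $q'\le q$ satisfying Assumption 1. In (a), take $q'^2L/n$ bounded away from zero and infinity. In (b), take $q'^2/n$ bounded away from zero and infinity, or diverging slowly if $q^2/n\to\infty$.

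On half of the subjects, use the problem of §5.1 with $q'$ true predictors and the null covariates of Theorem 4. In (a), choose the constant $\pi$ so small that the threshold is exceeded. Let all these covariates vanish on the other half. The remaining $q-q'$ true covariates vanish on the first half and form a regular matrix of signs on the second. Give them normal coefficients one and binary coefficients zero.

The regularity conditions hold block by block. The estimates in the second block exist with high probability, by (A8) below with $\delta_0=0$. The estimated trace is a sum over the two halves, and the second half contributes equally to all $S\supseteq T$. Domination in the first half therefore gives domination in the whole problem. ∎

***Proof of Theorem 5.*** (a) For both complexities, (A5) holds with $c_2=W$. For $d^*$, repeat the derivation of (A6), using the last bound of Lemma A4 and $x=n^{1/2}\vartheta$. For $d^0$ we have $d_U^0-d_S^0=Wl$, so the term $\gamma_n^2q^2/n$ does not arise.

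(b) Use the problem of §5.2. In the normal experiment, the vectors $n^{-1/2}(I-P)z_j$ for $j\notin T$ have norm at most one. By Condition 2 they are at mutual distance at least $c$. Sudakov's minoration and Gaussian concentration (Ledoux & Talagrand, 1991, Chapter 3) show that their largest inner product with $\epsilon$ exceeds $cL^{1/2}$ with high probability. Some null predictor thus raises $2\ell_I$ by at least $cL$, at a cost of $2\gamma_n$. Hence, for some $c_3>0$, no $\gamma_n\le c_3L$ selects $T$.

Now let $S=T\setminus\{2\}$. In the binary experiment, $\theta_S^*$ fits the average success probability $\bar\mu$ to all subjects, because the other columns sum to zero within each batch. Let $\bar v=\bar\mu(1-\bar\mu)$, and let $v_+$ and $v_-$ be the true variances in the first and second batches. The binary contribution to $d_S^*$ is exactly
$$\frac{v_++v_-}{2\bar v}+(q-2)\frac{v_+}{\bar v}.$$
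The first term is at most one by concavity. Also $v_+/\bar v=1-3\beta/5+O(\beta^2)$, and $\beta\to0$. Hence $d_T^*-d_S^*\ge(1+q\beta)/2$ for large $n$.

Setting the second coordinate of each fitted vector to zero, and using Lemma A1, gives
$$2\{\ell_I(\hat\theta_T)-\ell_I(\hat\theta_S)\}\le Cn\|\hat\theta_T^{(2)}\|^2\le Cn\beta^2+o_p(L).$$
The definition of $\beta$ gives
$$n\beta^2=c_0\beta\{(nL)^{1/2}+qL\}\le n\beta^2/2+c_0^2L/2+c_0qL\beta ,$$
so $n\beta^2\le2c_0L(1+q\beta)$ when $c_0\le2$. For all $\gamma_n>c_3L$, therefore,
$$\mathrm{IC}(S)-\mathrm{IC}(T)\le(Cc_0-c_3/2)L(1+q\beta)+o_p(L).$$
This is negative with high probability if $c_0$ is small. ∎

## APPENDIX 3

### Proofs of the technical lemmas

Lemmas A1–A4 assume Conditions 1–3 and Assumption 1.

**Lemma A1.** *We have $\|\tilde\delta\circ\tilde\delta\|+\|\hat\delta_T-\tilde\delta\|=O_p(qn^{-1/2})$, and any given coordinate of $\hat\theta_T-\theta^*$ is $o_p\{(L/n)^{1/2}\}$. With high probability, estimates exist in all submodels of every $U$, and*
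$$\|\tilde\delta\|_\infty^2+\|\hat\delta_T\|_\infty^2\le CqL/n,\qquad\|\hat\theta_T-\theta^*\|_\infty^2\le CL/n,$$
$$\|Q\epsilon\|^2+\|\hat\delta_U-\hat\delta_T\|^2+\ell(\hat\delta_U)-\ell(\hat\delta_T)\le CmL .$$

*Proof.* Let $\delta_0$ and $\delta$ lie in the range of $P_U$, with $\|\delta_0\|=o(n^{1/2})$, and put $x=\|\delta-\delta_0\|$. Concavity and the curvature bound on $\mathcal B_U$ give
$$\ell(\delta)-\ell(\delta_0)\le r(\delta_0)^{\rm T}(\delta-\delta_0)-cx\min(x,n^{1/2}). \tag{A8}$$
If $\|P_Ur(\delta_0)\|=o(n^{1/2})$, then $\ell$ tends to $-\infty$ at infinity on this range, so maximizers exist in all submodels. Moreover,
$$\|\hat\delta_U-\delta_0\|^2+\ell(\hat\delta_U)-\ell(\delta_0)\le C\|P_Ur(\delta_0)\|^2. \tag{A9}$$

Each $\tilde\delta_i$ is sub-Gaussian with variance factor at most $Cq/n$. This gives both bounds on $\tilde\delta$. Since $Pr(\tilde\delta)=P\{\tilde\delta-\psi(\tilde\delta)\}$, (A9) with $U=T$ yields
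$$\|\hat\delta_T-\tilde\delta\|\le C\|\tilde\delta\circ\tilde\delta\|=O_p(qn^{-1/2})=o_p(L^{1/2}).$$
The bound on $\|\hat\delta_T\|_\infty$ follows from (A1). The vector $\hat\theta_T-\theta^*$ differs from $(Z_T^{\rm T}Z_T)^{-1}Z_T^{\rm T}\epsilon$ by $o_p\{(L/n)^{1/2}\}$ in norm. The coordinates of the latter are sub-Gaussian with variance factor at most $C/n$, which proves both claims about $\hat\theta_T$.

Finally, $\max_j|z_j^{\rm T}(I-P)\epsilon|\le C(nL)^{1/2}$ with high probability, and these inner products vanish for $j\in T$. By (A1), $\|Q\epsilon\|^2\le CmL$. Also
$$\|r(\hat\delta_T)-(I-P)\epsilon\|=\|\tilde\delta-\psi(\hat\delta_T)\|=o_p(L^{1/2}).$$
For $m\ge1$, apply (A9) with $\delta_0=\hat\delta_T$. ∎

**Lemma A2.** *Uniformly in $U$, $\sum_iQ_{ii}\epsilon_i^2=m+o_p(m)$. Uniformly over $|S|\le s$, with $U=S\cup T$ and $l=|T\setminus S|$,*
$$\sum_i(P_U-P_S)_{ii}\epsilon_i^2=l+o_p(l+m).$$

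*Proof.* Take $l=0$ for the first claim. In each sum the weights are nonnegative, are at most $Cs/n$, and total at most $l+m$. By Bernstein's inequality, a deviation from the mean of more than $x(l+m)$, with $0<x\le1$, has probability at most $2\exp\{-cx^2(l+m)n/s\}$. At most $p^{l+m}$ models have a given value of $l+m$. Take $x=C(sL/n)^{1/2}$ and sum. ∎

**Lemma A3.** *Suppose that $\|\epsilon\|^2\le2n$, which holds with high probability. For $\delta\in\mathcal B_U$:*

*(i) $F_U(\delta)\le C|U|$ and $\|\nabla F_U(\delta)\|\le C|U|n^{-1/2}$;*

*(ii) $\|\nabla F_T(\delta)-\nabla F_T(0)\|\le C(q/n)\|\delta\|$;*

*(iii) $|F_U(\delta)-F_T(\delta)-\sum_iQ_{ii}r_i^2|\le C(m\sum_iQ_{ii}\delta_i^2)^{1/2}$;*

*(iv) $F_U(\delta)-F_S(\delta)\le C|U\setminus S|+\sum_i(P_U-P_S)_{ii}r_i^2$ for $S\subseteq U$.*

*Proof.* Let $R=\mathrm{diag}\{r(\delta)\}$. Differentiation gives
$$\partial_iF_S=-2(G_S)_{ii}\,r_i\psi_i'-\psi_i''\,(G_SR^2G_S)_{ii}.$$
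The second term vanishes in a normal experiment, and $\|R\|\le C$ in a bounded one. Part (i) follows from $G_U\le CP_U$, (A1) and $\|r\|\le Cn^{1/2}$. In a normal experiment $G_S=P_S$, and the other parts are immediate. Assume from now on that the experiment is bounded.

(ii) By (A1), $\|\mathrm{diag}(a)P\|_F\le C(q/n)^{1/2}\|a\|$ for any vector $a$. Also, if $M=PM$, the diagonal of $M$ has Euclidean norm at most $C(q/n)^{1/2}\|M\|_F$. Since $G_T-P=-G_T(\Lambda-I)P$, the first fact gives
$$\|G_T-P\|_F+\|G_TR^2G_T-P\,\mathrm{diag}(\epsilon)^2P\|_F\le C(q/n)^{1/2}\|\delta\| .$$
By the second fact, the diagonals of these two differences have norm at most $C(q/n)\|\delta\|$. The scalar factors $r_i\psi_i'$ and $\psi_i''$ are bounded and Lipschitz in $\delta_i$, and they multiply entries of size at most $Cq/n$. This proves (ii).

(iii) The formula for a partitioned inverse gives
$$G_U-G_T=A(QG_UQ)A^{\rm T},\qquad A=Q-G_T(\Lambda-I)Q .$$
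Since $G_U\Lambda Q=Q$, we also have $QG_UQ=Q-QG_U(\Lambda-I)Q$. Each of the three factors has bounded operator norm and is within $C\|(\Lambda-I)Q\|_F$ of $Q$ in Frobenius norm. Hence
$$\|G_U-G_T-Q\|_F^2\le C\sum_iQ_{ii}\delta_i^2 .$$
This matrix has rank at most $2m$, so its nuclear norm is at most $(2m)^{1/2}$ times its Frobenius norm. The claim follows because $\|R\|\le C$.

(iv) The matrix $G_U-G_S$ is nonnegative definite, with rank $|U\setminus S|$ and bounded norm. Again use $\|R\|\le C$. ∎

**Lemma A4.** *For $S\not\supseteq T$ with $|S|\le s$, put $U=S\cup T$, $l=|T\setminus S|$,*
$$\vartheta^2=\sum_{j\in T\setminus S}\|\theta^{*(j)}\|^2,\qquad D=2\{\ell_I(\hat\theta_U)-\ell_I(\hat\theta_S)\}.$$
*There is $c_1>0$ such that with high probability, uniformly over those $S$ for which $D\le c_1n$,*
$$D\ge cn\vartheta^2-C(l+m)L,$$
$$\hat d_U-\hat d_S\le Cl+C(q+m)(D/n)^{1/2}+o(m),\qquad d_U^*-d_S^*\le Cl+C(q+m)\vartheta .$$

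*Proof.* Apply (A8) with $\delta_0=\hat\delta_U$. If $c_1$ is small, then in every experiment $\|\hat\delta_S-\hat\delta_U\|^2\le CD$ and $\hat\delta_S\in\mathcal B_U$. Thus $n\|\hat\theta_S-\hat\theta_U\|^2\le CD$. On $T\setminus S$, the vector $\hat\theta_S$ vanishes, while $\hat\theta_U$ is within squared distance $C(l+m)L/n$ of $\theta^*$ by Lemma A1. This gives the first bound.

By Lemma A3(i), $F_U(\hat\delta_U)-F_U(\hat\delta_S)\le C|U|(D/n)^{1/2}$. By Lemma A3(iv) and Lemmas A1–A2,
$$F_U(\hat\delta_S)-F_S(\hat\delta_S)\le Cl+o(m)+Cl\|\hat\delta_T\|_\infty^2+C|U|(mL+D)/n .$$
Adding these inequalities gives the second bound.

The third bound is trivial if $\vartheta\ge c$, since $d_S^*\ge0$. Otherwise, note that $\delta_S^*$ minimizes $\Psi$ under model $S$. Deleting the coordinates in $T\setminus S$ from $\theta^*$ gives a competitor with $\Psi\le Cn\vartheta^2$, by Condition 2. By (A8) with $\delta_0=0$, we have $\Psi(\delta)\ge c\|\delta\|\min(\|\delta\|,n^{1/2})$, so $\|\delta_S^*\|\le Cn^{1/2}\vartheta$. The inequality $1/x\ge2-x$ now gives
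$$\mathrm{tr}\,G_S(\delta_S^*)\ge2|S|-\mathrm{tr}\{P_S\Lambda(\delta_S^*)\}\ge|S|-C|U|n^{-1/2}\|\delta_S^*\|\ge|S|-C|U|\vartheta .$$
Since $d_U^*=W|U|$, the claim follows. ∎

Call a matrix $M$ with $n$ rows and bounded entries *regular* if $\|Mu\|_1\ge cn\|u\|$ and $\|Mu\|^2\le Cn\|u\|^2$ whenever $u$ has at most $2s$ nonzero entries.

**Lemma A5.** *Let $sL=o(n)$, let $M$ be regular with at most $s$ columns, and let $a$ be a bounded vector with $\|a\|^2=n$.*

*(i) If $M^{\rm T}a=0$, then $(M,a)$ is regular.*

*(ii) For independent vectors of random signs $\xi_j$, the matrix $M'=(M,a\circ\xi_1,\ldots,a\circ\xi_p)$ is regular with high probability.*

*(iii) If Condition 1 holds and $\|y\|_1\ge cn^{1/2}\|y\|$ on the range of every $P_U$, then Condition 3 holds.*

*Proof.* (i) For $y=Mu+ta$ we have $\|y\|_1\ge|a^{\rm T}y|/\|a\|_\infty\ge cn|t|$, and also $\|y\|_1\ge cn\|u\|-n|t|$. Together these give the lower bound. The upper bound follows from orthogonality.

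(ii) Split $u=(u_1,u_2)$ according to the old and new columns. Jensen's inequality, symmetry and Khintchine's inequality give
$$E\|M'u\|_1\ge\max(\|Mu_1\|_1,\ c\|a\|_1\|u_2\|)\ge cn\|u\| .$$
By symmetrization, the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) and Hoeffding's inequality,
$$E\sup_{\|u\|_1\le(2s)^{1/2}}\big|\,\|M'u\|_1-E\|M'u\|_1\big|\le C(snL)^{1/2}=o(n).$$
This proves the lower bound. For the upper bound, apply Hoeffding's inequality to the bilinear form of the new columns, over $1/4$-nets of the unit sphere of $\mathbb R^n$ and of the sparse unit vectors. The number of pairs is at most $9^n(9p)^{2s}\le e^{Cn}$, so the form is at most $Cn^{1/2}$ with high probability.

(iii) We have $\psi_i'(\delta_i)\ge1/2$ outside a set $B$ with $|B|\le C\|\delta\|^2$. If $\|\delta\|^2/n$ is small enough, then $|B|\le c^2n/4$, where $c$ is the constant in the hypothesis. By the Cauchy–Schwarz inequality, $\sum_{i\notin B}|y_i|\ge cn^{1/2}\|y\|/2$, and hence $y^{\rm T}\Lambda(\delta)y\ge c^2\|y\|^2/8$. ∎
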